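# ON THE "TERRA INCOGNITA" OF NEWTON'S METHOD IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Hölder conditions on the derivative, a gap ("terra incognita") separates the known convergence regions of Newton's method and the modified Newton method. We ask whether the gap survives when the scalars are complex. In a complex Banach space, Newton's method converges on all of Vertgeim's region, and the same holds for every modulus of continuity. On the larger region given by a center-Hölder condition alone, the answer depends on the exponent. Convergence holds in every complex Banach space for exponents up to 3/5, and up to 4/5 if the ball is large enough. For exponents sufficiently close to 1 it fails for a cubic polynomial on a finite-dimensional complex space. Hence there is a critical exponent in [3/5, 1).

*Mathematics Subject Classification:* 65J15, 47J25, 46G20.

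*Keywords:* Newton's method, modified Newton method, complex Banach space, center-Hölder condition, majorizing sequence, triangular truncation.

## 1. Introduction

We consider the equation
$$F(x)=0, \tag{1.1}$$
where $F$ maps an open subset $D$ of a Banach space $X$ into a Banach space $Y$ and is Fréchet differentiable. Starting from $x_0\in D$, one may use Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0), \tag{1.2}$$
or the modified Newton method
$$y_{n+1}=y_n-F'(x_0)^{-1}F(y_n)\quad(n\ge0),\qquad y_0=x_0. \tag{1.3}$$

For Lipschitz continuous $F'$, Kantorovich's condition guarantees the convergence of both [11]. For Hölder continuous $F'$, Vertgeim [16] needed a stronger condition for (1.2) than for (1.3). The "terra incognita" between the two is studied in [1]–[6], [9], [14]. Argyros [2] enlarged the region for (1.3) by using a center-Hölder condition with an exponent of its own.

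As far as we know, this literature does not ask whether the field of scalars matters. The separate exponent in [2] suggests that it should. Over $\mathbb C$ a Fréchet differentiable operator is holomorphic [15], and the Schwarz lemma raises the center exponent to 1. The derivative may still fail to be Lipschitz on the ball, as $(1-z)^{1+\lambda}$ shows on the unit disc. We therefore ask: *is there a terra incognita in complex Banach spaces?*

Section 2 shows that there is none inside Vertgeim's region. Section 3 shows that there is none inside the region of [2] if the center exponent is at most 3/5. Section 4 shows that there is one for center exponents close to 1. It occurs even in the Lipschitz case, with the two Lipschitz constants arbitrarily close to each other.

## 2. Semilocal convergence analysis under the Hölder condition

We first fix the notation and recall the earlier results.

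Let $U(x_0,R)\subseteq D$ be an open ball of finite radius. Assume that $F'(x_0)$ has a bounded inverse, and let $\eta>0$ satisfy $\|F'(x_0)^{-1}F(x_0)\|\le\eta$. We exclude the trivial case in which $F$ is affine on the ball. For $x,y\in U(x_0,R)$ consider the conditions
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le \ell_0\|x-x_0\|^{\lambda_0}, \tag{2.1}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le \ell\|x-y\|^{\lambda}, \tag{2.2}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le \omega(\|x-y\|). \tag{2.3}$$
Here $\lambda_0,\lambda\in(0,1]$, and $\omega:[0,2R]\to[0,\infty)$ is nondecreasing. Under each condition $F$ extends continuously to the closed ball, and solutions on the boundary are understood in this sense. Put
$$h_0=\ell_0\eta^{\lambda_0},\qquad h=\ell\eta^\lambda,\qquad h_{exi}(\lambda)=\Big(\frac{\lambda}{1+\lambda}\Big)^{\lambda}.$$
The function
$$\psi(r)=\frac{\ell}{1+\lambda}r^{1+\lambda}-r+\eta$$
has a positive zero exactly when $h\le h_{exi}(\lambda)$. We denote the smallest one by $r^*$. Define $\psi_0$ and $r_0^*$ in the same way from $\ell_0,\lambda_0$.

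**Theorem 1** ([16]; [2, Theorem 4]). *Method (1.3) converges to a solution of (1.1) if (2.2) holds with*
$$h\le h_{exi}(\lambda),\qquad r^*\le R, \tag{2.4}$$
*and, more generally, if (2.1) holds with*
$$h_0\le h_{exi}(\lambda_0),\qquad r_0^*\le R. \tag{2.5}$$

For method (1.2) and $\lambda<1$, the bounds on $h$ obtained successively by Lysenko [14], De Pascale and Zabreiko [6], and Cianciaruso and De Pascale [5] are the first three terms of
$$2^{\lambda-1}h_{exi}(\lambda)<\frac{h_{exi}(\lambda)}{g(\lambda)}<\frac{h_{exi}(\lambda)}{a(\lambda)}\le h_{exi}(\lambda).$$
The functions $g$ and $a$ are recalled in [2]. A further refinement is in [4], and criteria that use both $\ell_0$ and $\ell$ are in [1]–[3]. Galperin [9] showed that the gap cannot be closed in the general setting of $\omega$-smoothness. Example 11 below gives a real equation for which (2.4) holds and (1.2) breaks down.

We now turn to complex spaces. Define
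$$\Lambda(\rho)=\inf_{0<t<2\rho}\frac{\omega(t)}t,\qquad \Omega(r)=\int_0^r\rho\Lambda(\rho)\,d\rho .$$
Then $\Lambda$ is nonincreasing and $\rho\Lambda(\rho)\le\omega(\rho)$.

**Theorem 2.** *Let $X,Y$ be complex Banach spaces. Assume (2.3) and, for some $r\in(0,R]$,*
$$\eta+\Omega(r)\le r. \tag{2.6}$$
*This holds, in particular, if $\eta+\int_0^r\omega(t)\,dt\le r$. Then the sequence (1.2) is well defined, stays in $U(x_0,r)$, and converges to a solution $x^*$ of (1.1). With $\sigma=\eta/(r-\Omega(r))\le1$,*
$$\|x_n-x^*\|\le 2^{1-n}\sigma^{2^n-1}\eta\qquad(n\ge0). \tag{2.7}$$

*Proof.* We may assume $Y=X$, $x_0=0$ and $F'(0)=I$. Let $\|x\|\le r-\delta$, $\|u\|=1$ and $0<\rho<\delta$. Cauchy's formula gives
$$F''(x)u=\frac1{4\pi\rho}\int_0^{2\pi}\big[F'(x+\rho e^{i\vartheta}u)-F'(x-\rho e^{i\vartheta}u)\big]e^{-i\vartheta}\,d\vartheta .$$
The right side has norm at most $\omega(2\rho)/(2\rho)$. Hence
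$$\|F''(x)\|\le\Lambda(\delta)\qquad\text{if }\|x\|\le r-\delta,\ \delta>0. \tag{2.8}$$
Since $F$ is not affine, the identity theorem shows that $\Lambda>0$ on $(0,r)$.

Set $\delta_0=r$, $b_0=1$, $e_0=r-\Omega(r)$, and
$$d_n=\frac{e_n}{b_n},\qquad \delta_{n+1}=\delta_n-d_n,$$
$$b_{n+1}=b_n-\int_{\delta_{n+1}}^{\delta_n}\Lambda(\rho)\,d\rho,\qquad e_{n+1}=\int_{\delta_{n+1}}^{\delta_n}(\rho-\delta_{n+1})\Lambda(\rho)\,d\rho .$$
We claim that $\delta_n,b_n,e_n>0$ and
$$e_n+\Omega(\delta_n)=b_n\delta_n. \tag{2.9}$$
This holds for $n=0$. If it holds for $n$, then $b_n\delta_{n+1}=\Omega(\delta_n)>0$. Thus $\delta_{n+1}$ and $e_{n+1}$ are positive, and
$$e_{n+1}+\Omega(\delta_{n+1})=\Omega(\delta_n)-\delta_{n+1}(b_n-b_{n+1})=b_{n+1}\delta_{n+1}.$$
This also gives $b_{n+1}>0$ and proves the claim.

By the monotonicity of $\Lambda$,
$$e_{n+1}\le\tfrac12\Lambda(\delta_{n+1})d_n^2,\qquad \Omega(\delta_{n+1})\ge\tfrac12\Lambda(\delta_{n+1})\delta_{n+1}^2 .$$
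Together with (2.9), these give
$$d_{n+1}\le\frac{\delta_{n+1}d_n^2}{d_n^2+\delta_{n+1}^2}\le\frac{d_n}2. \tag{2.10}$$

Finally we prove by induction that
$$\|x_n\|\le r-\delta_n,\qquad \|I-F'(x_n)\|\le1-b_n,\qquad \|F(x_n)\|\le\sigma^{2^n}e_n .$$
These bounds hold for $n=0$. If they hold for $n$, the Banach lemma shows that $s=x_{n+1}-x_n$ exists and $\|s\|\le\sigma^{2^n}d_n$. In particular $\|x_{n+1}\|\le r-\delta_{n+1}$. By (2.8) and Taylor's formula,
$$\|F'(x_{n+1})-F'(x_n)\|\le d_n\int_0^1\Lambda(\delta_n-\tau d_n)\,d\tau=b_n-b_{n+1},$$
$$\|F(x_{n+1})\|\le\|s\|^2\int_0^1(1-\tau)\Lambda(\delta_n-\tau d_n)\,d\tau\le\sigma^{2^{n+1}}e_{n+1}.$$
This completes the induction. Summing the steps and using (2.10) gives convergence and (2.7). Since $e_n\le d_n\to0$, the limit solves (1.1). □

**Corollary 3.** *Let $X,Y$ be complex Banach spaces. Assume (2.2) and*
$$h\le2^{1-\lambda}h_{exi}(\lambda).$$
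*Assume also that the smallest positive zero of $\frac{2^{\lambda-1}\ell}{1+\lambda}r^{1+\lambda}-r+\eta$ is at most $R$. Then method (1.2) converges to a solution of (1.1). In particular, it converges under Vertgeim's conditions (2.4).*

*Proof.* For $\omega(t)=\ell t^\lambda$ we have $\Omega(r)=2^{\lambda-1}\ell r^{1+\lambda}/(1+\lambda)$. □

**Remark 4.** The symmetrized Cauchy estimate behind (2.8) goes back to Landau and Toeplitz [13]. The majorization that follows it is of the type used by Zabrejko and Nguen [17]. What we add is the observation that the resulting condition (2.6) is implied by the condition for (1.3), whatever $\omega$ is. For $\omega(t)=\ell t$ and $r=1/\ell$ we have $\sigma=2h$, and (2.7) is Kantorovich's classical estimate.

## 3. Semilocal convergence analysis under the center-Hölder condition alone

We now drop (2.2) and (2.3). For $\lambda_0=1$, the weakest earlier condition known to us that involves only $\ell_0$ is Dubin's [7], namely $\ell_0\eta\le3-2\sqrt2=0.171\ldots$. It does not require complex scalars.

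For $0\le\theta<1$ let $C(\theta)>0$ be given by
$$C(\theta)^2=\sum_{k\ge1}\frac{\theta^{2k-2}}{(k+1)^2}\le\frac14+\frac{\theta^2}9+\frac{\theta^4}{16(1-\theta^2)}.$$
The function $C$ is increasing, and
$$C(4/5)<0.63,\qquad C(8/25)<0.52. \tag{3.1}$$

**Lemma 5.** *Let $F:U(0,1)\to X$ be holomorphic with $\|I-F'(x)\|\le q$ throughout the ball. Let $\|x\|\le1-\delta$ and $\|s\|\le d=\theta\delta$, where $\delta>0$ and $0<\theta<1$. Then*
$$\|F(x+s)-F(x)-F'(x)s\|\le q\,C(\theta)\,\theta d .$$

*Proof.* Let $\varphi\in X^*$ have norm one. The function
$$g(\zeta)=\varphi\big(F'(x+\zeta s/\theta)s-s\big)=\sum_{k\ge0}g_k\zeta^k$$
is bounded by $qd$ on the unit disc, so $\sum|g_k|^2\le q^2d^2$. The value of $\varphi$ on the remainder is
$$\int_0^1\big(g(\tau\theta)-g(0)\big)\,d\tau=\sum_{k\ge1}\frac{g_k\theta^k}{k+1}.$$
Apply the Cauchy–Schwarz inequality and take the supremum over $\varphi$. □

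**Theorem 6.** *Let $X,Y$ be complex Banach spaces. Assume (2.1) and one of the following:*

*(a) $\lambda_0\le3/5$ and (2.5) holds; in this case put $r=r_0^*$;*

*(b) $h_0\le(4/9)^{\lambda_0}$ and $9\eta/4\le R$; in this case put $r=9\eta/4$.*

*Then the sequence (1.2) is well defined, stays in $U(x_0,r)$, and converges to a solution of (1.1) in $U(x_0,r)$.*

*Proof.* Replace $F(x)$ by $r^{-1}F'(x_0)^{-1}F(x_0+rx)$. Then $F'(0)=I$, $\|F(0)\|\le\eta/r$, and $\|I-F'(x)\|\le\ell_0r^{\lambda_0}$ on $U(0,1)$.

In case (a) put $q=\ell_0r^{\lambda_0}$ and $d_0=1-5q/8$. We have $q\le1$ because $\psi_0'(r_0^*)\le0$. Moreover $\eta/r=1-q/(1+\lambda_0)\le d_0$. In case (b) put $q=1$ and $d_0=4/9$. In both cases $\|F(0)\|\le d_0$, and the Schwarz lemma gives
$$\|I-F'(x)\|\le q\|x\|\qquad(\|x\|<1). \tag{3.2}$$

Set $\delta_1=1-d_0$ and $e_1=qd_0^2/2$. For $n\ge1$ set
$$b_n=1-q+q\delta_n,\qquad d_n=\frac{e_n}{b_n},\qquad \theta_n=\frac{d_n}{\delta_n},$$
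$$\delta_{n+1}=\delta_n-d_n,\qquad e_{n+1}=qC(\theta_n)\theta_nd_n .$$
Suppose that $\theta_n<1$ for all $n$. By (3.2), $\|F(x_1)\|\le e_1$. The Banach lemma and Lemma 5 then give, by induction,
$$\|x_n\|\le1-\delta_n,\qquad\|F(x_n)\|\le e_n,\qquad\|x_{n+1}-x_n\|\le d_n .$$
Since $\sum d_n\le1$ and $e_n\le d_n$, the iterates converge to a solution $x^*$. By (3.2),
$$\|x^*\|=\|x^*-F(x^*)\|\le d_0+q/2<1.$$
It remains to prove $\theta_n<1$.

*Case (a).* We show by induction that $\delta_n>0$ and
$$e_n+\frac q2\delta_n^2+\frac{\delta_n}5\le b_n\delta_n . \tag{3.3}$$
For $n=1$ this reads $q/2\le4\delta_1/5$, which is an equality.

Assume (3.3) and omit the index $n$. Dividing by $\delta$ gives
$$(1-\theta)b\ge\tfrac15+\tfrac12q\delta.$$
As $0<b\le1$, we get $\theta<4/5$, and so $\delta_{n+1}>0$. Put $p=q(1-\delta/2)$. Then $b=1-p+q\delta/2$, and therefore $(1-\theta)(1-p)\ge1/5$. The Cauchy–Schwarz inequality gives
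$$\sqrt{\theta p}+\sqrt{(1-\theta)(1-p)}\le1,$$
so $\theta p\le(1-5^{-1/2})^2<0.31$. By (3.1),
$$e_{n+1}-\frac q2d^2=q\theta d\Big(C(\theta)-\frac\delta2\Big)\le0.63\,\theta p\,d\le\frac d5 .$$
Using $\delta=d+\delta_{n+1}$ and (3.3), we conclude that
$$e_{n+1}+\frac q2\delta_{n+1}^2+\frac{\delta_{n+1}}5\le\frac q2\delta^2+\frac\delta5-qd\delta_{n+1}\le(b-qd)\delta_{n+1}=b_{n+1}\delta_{n+1}.$$

*Case (b).* Here $b_n=\delta_n$. For $p_n=\theta_n/\delta_n$ we have
$$\theta_1=\frac8{25},\qquad p_1=\frac{72}{125},\qquad p_{n+1}=\frac{C(\theta_n)\,p_n^2}{(1-\theta_n)^3}.$$
If $\theta_n\le\theta_1$ and $p_n\le p_1$, then
$$C(\theta_n)p_n<0.3<(17/25)^3\le(1-\theta_n)^3.$$
Hence $p_{n+1}\le p_n$ and $\theta_{n+1}=p_{n+1}\delta_{n+1}\le\theta_n$. □

**Remark 7.** For $\lambda_0\le4/5$ we have $h_{exi}(\lambda_0)\le(4/9)^{\lambda_0}$. So part (b) covers all of (2.5) for these exponents, provided that $R\ge9\eta/4$. For $\lambda_0=1$, under the same proviso, it gives convergence in complex spaces whenever $\ell_0\eta\le4/9$.

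## 4. Breakdown of Newton's method (1.2) for center exponents close to one

Theorems 2 and 6 might suggest that $4/9$ can be raised to Kantorovich's constant $1/2$. This is false.

**Theorem 8.** *Let $R\ge1$ and $\varepsilon>0$. There are a finite-dimensional complex normed space $X$ and a cubic polynomial $F:X\to X$ such that $F'(0)=I$, $\|F(0)\|<1/2$, and*
$$\|F'(x)-I\|\le\|x\|,\qquad\|F'(x)-F'(y)\|\le(1+\varepsilon)\|x-y\|\qquad(x,y\in U(0,R)), \tag{4.1}$$
*but method (1.2), started at $x_0=0$, reaches a point at which $F'$ is singular.*

The construction has three parts. A chain of variables $\alpha_k$ reproduces Kantorovich's majorizing sequence, one coordinate per step; this is the decomposition of Newton iterates by Strahler number, compare [8]. Two cubic terms then move the iterate along a flat part of the sphere. The unboundedness of triangular truncation [12] turns this motion into a small excess of norm. Finally, a chain of variables $u_k$ amplifies the excess until the derivative becomes singular.

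We use Hilbert's inequality [10, §8.12]: for complex numbers $c_i,c_j'$,
$$\Big|\sum_{i\ne j}\frac{c_ic'_j}{i-j}\Big|\le\pi\Big(\sum|c_i|^2\Big)^{1/2}\Big(\sum|c'_j|^2\Big)^{1/2}. \tag{4.2}$$

*Proof.* Fix a rational $\kappa>0$ with $2\kappa R\le1$ and $6\kappa R\le\varepsilon$. The integers $N\ge2$, $K\ge4$ and the number $\eta\in(0,1/2]$ will be chosen in Step 5.

*Step 1. An auxiliary space.* Let $E=\mathbb C^3$ with the maximum norm, and write its elements as $y=(y^{(0)},y^{(1)},y^{(2)})$. Define multilinear forms on $E$ by $m_0=1$ and
$$m_k(y_1,\dots,y_k)=y_1^{(0)}\cdots y_k^{(0)},$$
$$Q(y_1,\dots,y_N)=\frac1{\pi N}\sum_{i\ne j}\frac{y_i^{(1)}y_j^{(2)}}{i-j}\prod_{l\ne i,j}y_l^{(0)}.$$
Clearly $\|m_k\|=1$. The norm of $Q$ is attained at points whose coordinates all have modulus one. At such points, dividing by $\prod_l y_l^{(0)}$ and applying (4.2) gives $\|Q\|\le1$.

Let $Z$ consist of the sequences $v=(v_k)_{k\ge0}$, with $v_k$ a $k$-linear form on $E$, for which there is $c\in\mathbb C$ such that $v_k=c\,m_k$ for all $k>N$. With the norm $\sup_k\|v_k\|$, this is a finite-dimensional space. Define
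$$\varphi(v)=v_0,\qquad (L(y)v)_k=v_{k+1}(y,\cdot,\dots,\cdot).$$
The operator $L(y):Z\to Z$ depends linearly on $y$. We have $\|L(y)\|\le\|y\|$, $\|\varphi\|\le1$, and
$$\varphi\big(L(y_k)\cdots L(y_1)v\big)=v_k(y_1,\dots,y_k). \tag{4.3}$$
Let $f\in Z$ be given by $f_N=Q$ and $f_k=m_k$ for $k\ne N$. Then $\|f\|=1$.

*Step 2. The operator.* A point $x\in X$ consists of $K+1$ blocks
$$\alpha_1,\quad y=(\alpha_2,w,z),\quad(\alpha_3,v),\quad\alpha_4,\quad(\alpha_5,u_5),\ \dots,\ (\alpha_{K+1},u_{K+1}).$$
Here $v\in Z$, and all other variables are complex numbers. Each block carries the maximum norm, and $\|x\|$ is the sum of the norms of the blocks. Put
$$P_4(x)=\alpha_1+\alpha_2+\varphi(v)+\alpha_4,\qquad P_k(x)=\alpha_1+\dots+\alpha_{k-1}+u_k\quad(5\le k\le K).$$
Let $F(x)=x-G(x)$, where the components of $G$ are
$$\begin{aligned}
G_{\alpha_1}&=\eta,\\
G_{\alpha_{k+1}}&=\tfrac12\alpha_k^2+(\alpha_1+\dots+\alpha_k)\alpha_{k+1}&&(1\le k\le K),\\
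G_w&=\kappa\alpha_1\alpha_2^2,\\
G_z&=\kappa\alpha_1w^2,\\
G_v&=\tfrac12\alpha_2^2f+\alpha_1v+L(y)v,\\
G_{u_{k+1}}&=\tfrac12\alpha_k^2+P_k(x)u_{k+1}&&(4\le k\le K).
\end{aligned}$$
Then $F'(0)=I$ and $\|F(0)\|=\eta$.

*Step 3. Proof of (4.1).* Let $\xi_i$ and $\chi_i$ be the norms of the $i$-th blocks of $x\in U(0,R)$ and $s\in X$. The first block of $G'(x)s$ vanishes. Every component of its $(k+1)$-st block has norm at most
$$\xi_k\chi_k+\sum_{i\le k}(\xi_i\chi_{k+1}+\chi_i\xi_{k+1}). \tag{4.4}$$
For the quadratic components this follows from the product rule, the bounds of Step 1, and $|P_k(x)|\le\xi_1+\dots+\xi_k$. For $G_w$ and $G_z$ it follows from
$$\kappa\xi_2(\chi_1\xi_2+2\xi_1\chi_2)\le\chi_1\xi_2+\xi_1\chi_2 .$$
In the sum of (4.4) over $k$, each product $\xi_i\chi_j$ occurs at most once. Hence $\|G'(x)\|\le\|x\|$.

The same estimate with $\kappa=0$ shows that the quadratic part of $G$ has a 1-Lipschitz derivative. The second derivative of the cubic part has norm at most $6\kappa R\le\varepsilon$ on the ball. This proves (4.1).

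*Step 4. The iterates.* Order the variables as $\alpha_1,\dots,\alpha_{K+1},w,z,v,u_5,\dots,u_{K+1}$. Then $F'(x)$ is block triangular, and its diagonal entry for $u_{k+1}$ is $1-P_k(x)$. So $F'(x)$ is singular whenever some $P_k(x)$ equals 1.

The following computation is valid for as long as no singular derivative has been met. We use
$$x_{n+1}=G(x_n)+G'(x_n)(x_{n+1}-x_n), \tag{4.5}$$
and denote the components of $x_n$ by $\alpha_k[n]$, $y[n]$, and so on. Define
$$a_1=\eta,\qquad t_k=a_1+\dots+a_k,\qquad a_{k+1}=\frac{a_k^2}{2(1-t_k)}.$$
By induction $0<a_k\le2^{-k}$, with equality if $\eta=1/2$.

We claim that
$$\alpha_k[n]=a_k\quad(k\le n),\qquad \alpha_k[n]=0\quad(k>n). \tag{4.6}$$
Assume this at time $n$. The equations for $\alpha_1,\dots,\alpha_n$ are satisfied exactly, so these variables do not move. The equation for $\alpha_{n+1}$ in (4.5) gives $a_{n+1}$. For $k>n+1$ it reads $(1-t_n)\alpha_k[n+1]=0$, where $t_0=0$. This proves (4.6).

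Put $\bar w=\kappa\eta a_2^2$ and $\bar z=\kappa\eta\bar w^2$. The linearization of $G_w$ vanishes at points where $\alpha_2=0$, and that of $G_z$ vanishes at points where $w=0$. Therefore
$$y[1]=0,\qquad y[2]=(a_2,0,0),\qquad y[3]=(a_2,\bar w,0),\qquad y[4]=(a_2,\bar w,\bar z).$$
For the component $v$, (4.5) gives $v[1]=v[2]=0$ and
$$\big(1-\eta-L(y[2])\big)v[3]=\tfrac12a_2^2f,$$
$$\big(1-\eta-L(y[3])\big)v[4]=\tfrac12a_2^2f+L\big((0,0,\bar z)\big)v[3].$$
Since $\|y[2]\|=\|y[3]\|=a_2<1-\eta$, both inverses are given by Neumann series. By (4.3),
$$\varphi(v[4])=\frac{a_2^2}2\sum_{k\ge0}\frac{S_k}{(1-\eta)^{k+1}},$$
where
$$S_k=f_k(y[3],\dots,y[3])+\sum_{j=1}^kf_k\big(\underbrace{y[2],\dots,y[2]}_{j-1},(0,0,\bar z),\underbrace{y[3],\dots,y[3]}_{k-j}\big).$$

For $k\ne N$ we have $S_k=a_2^k$. For $k=N$ the first term vanishes, and only the pairs $i>j$ in the definition of $Q$ contribute to the sum. With $H_N=1+\frac12+\dots+\frac1N$,
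$$S_N=\frac{\bar w\bar z\,a_2^{N-2}}{\pi N}\sum_{i>j}\frac1{i-j}=\frac{\bar w\bar z\,a_2^{N-2}}{\pi}(H_N-1).$$
Summing the geometric series, we obtain $\varphi(v[4])=a_3+\gamma(\eta)$, where
$$\gamma(\eta)=\frac{a_2^{N}}{2(1-\eta)^{N+1}}\Big(\frac{\bar w\bar z}{\pi}(H_N-1)-a_2^2\Big). \tag{4.7}$$

Finally, (4.5) and (4.6) give $u_{k+1}[n]=0$ for $n\le k$, and then
$$(1-P_k(x_k))\,u_{k+1}[k+1]=\tfrac12a_k^2 .$$
Hence the diagonal entries $b_k=1-P_k(x_k)$ of $F'(x_k)$ satisfy
$$b_4=1-t_4-\gamma(\eta),\qquad b_{k+1}=1-t_k-\frac{a_k^2}{2b_k}. \tag{4.8}$$

*Step 5. Choice of the parameters.* Regard (4.8) as a recursion defining functions $b_k(\eta)$. It does not involve $K$.

Since $H_N\to\infty$, we can fix $N$ such that $\gamma(1/2)>0$. The number $M=1/(16\gamma(1/2))$ is irrational, because $\kappa$ is rational and $\pi$ is not. At $\eta=1/2$ the numbers $\beta_k=2^kb_k$ satisfy $\beta_4=1-1/M$ and $\beta_{k+1}=2-1/\beta_k$. Hence
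$$\beta_{4+j}=1-\frac1{M-j}.$$
Take $K=4+\lfloor M\rfloor$. At $\eta=1/2$ we then have $b_k>0$ for $4\le k<K$, and $b_K<0$.

Let $J$ be the set of $\eta\in(0,1/2]$ for which $b_4,\dots,b_K$ are all defined and positive. This set is relatively open. It contains all small $\eta$, since $b_k\to1$ as $\eta\to0$. By continuity it misses a neighbourhood of $1/2$.

Let $\eta$ be the least positive number outside $J$; then $\eta<1/2$. Let $k\le K$ be the first index with $b_k(\eta)\le0$. The function $b_k$ is continuous at $\eta$ and positive to the left of it, so $b_k(\eta)=0$. For this $\eta$, either $F'(x_n)$ is singular for some $n<k$, or Step 4 applies and $F'(x_k)$ is singular. □

Call $\lambda_0\in(0,1]$ *admissible* if, in all complex Banach spaces, conditions (2.1) and (2.5) imply that the sequence (1.2) is well defined, stays in $U(x_0,r_0^*)$, and converges to a solution of (1.1).

**Corollary 9.** *There is $\lambda_c\in[3/5,1)$ such that every $\lambda_0\in(0,\lambda_c)$ is admissible and no $\lambda_0\in(\lambda_c,1]$ is admissible.*

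*Proof.* Suppose that $\mu$ is admissible, and that $F$ satisfies (2.1) and (2.5) with $\lambda_0<\mu$. Put $r=r_0^*$ and $q=\ell_0r^{\lambda_0}\le1$. By the Schwarz lemma, (2.1) holds on $U(x_0,r)$ with exponent $\mu$ and constant $qr^{-\mu}$. Replace $\eta=r(1-q/(1+\lambda_0))$ by the larger number $r(1-q/(1+\mu))$. Then (2.5) holds for the new data, with the same smallest zero $r$. So $\lambda_0$ is admissible.

Thus the admissible exponents form an interval. It contains $(0,3/5]$ by Theorem 6(a).

Now take the operator of Theorem 8 with $R=1$ and $\eta=\|F(0)\|<1/2$. It satisfies (2.1) with $\ell_0=1$ for every $\lambda_0\le1$. It satisfies (2.5) whenever $\lambda_0\ge\eta/(1-\eta)$. Hence $\lambda_c\le\eta/(1-\eta)<1$. □

**Remark 10.** Suppose that (2.1) holds with $\lambda_0=1$ on $U(x_0,1/\ell_0)$. By Theorems 6(b) and 8, the supremum of the constants $c$ for which $\ell_0\eta\le c$ guarantees convergence of (1.2) in all complex Banach spaces lies in $[4/9,1/2)$. Theorem 8 also shows that no criterion in $\ell_0,\ell,\eta$, valid in all such spaces, can cover the whole range $\ell_0\eta<1/2$ for any ratio $\ell/\ell_0>1$.

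We have not determined this supremum or $\lambda_c$. The space in Theorem 8 has very large dimension, and the construction is not designed to give good numerical bounds.

We end with an example showing that Corollary 3 and Theorem 6(a) need complex scalars.

**Example 11.** Let $X=Y=\mathbb R$, $x_0=0$, $\eta=\lambda/(1+\lambda)$ and $h=\eta^\lambda=h_{exi}(\lambda)$. For an open set $V\subset\mathbb R$ with $0\notin V$, let
$$F(x)=x-\eta-\int_0^x\operatorname{dist}(t,\mathbb R\setminus V)^\lambda\,dt .$$
Then $F'(0)=1$, and (2.2) holds on the whole line with $\ell=1$. Put
$$d=\frac{\eta h}{(1+\lambda)(1-h)},\qquad V=(0,2\eta)\cup(d,d+2\eta).$$
As $\lambda\to0$ we have $1-h\sim\lambda\log(1/\lambda)$ and $d\sim1/\log(1/\lambda)$. So the two intervals are disjoint for small $\lambda$, and then
$$x_1=\eta,\qquad x_2=\eta+d,\qquad F'(x_2)=1-h,\qquad F(x_2)\ge d-3\eta .$$
Hence $x_3\to-\infty$ as $\lambda\to0$. Once $x_3<-1$, add the interval $(x_3-1,x_3+1)$ to $V$. This leaves $x_1,x_2,x_3$ unchanged and makes $F'(x_3)=0$. Thus, for all small $\lambda$, Newton's method can break down on the real line under (2.4).

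## References

[1] I. K. Argyros, *Concerning the "terra incognita" between convergence regions of two Newton methods*, Nonlinear Anal. **62** (2005), 179–194.

[2] I. K. Argyros, *Concerning the convergence of Newton method under Vertgeim-type conditions*, Nonlinear Funct. Anal. Appl. **13** (2008), 43–59.

[3] I. K. Argyros, Y. J. Cho and S. George, *On the "terra incognita" for the Newton–Kantorovich method with applications*, J. Korean Math. Soc. **51** (2014), 251–266.

[4] F. Cianciaruso, *A further journey in the "terra incognita" of the Newton–Kantorovich method*, Nonlinear Funct. Anal. Appl. **15** (2010).

[5] F. Cianciaruso and E. De Pascale, *Newton–Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim. **24** (2003), 713–723.

[6] E. De Pascale and P. P. Zabreiko, *Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement*, Z. Anal. Anwend. **17** (1998), 271–280.

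[7] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[8] J. Esparza, S. Kiefer and M. Luttenberger, *Newtonian program analysis*, J. ACM **57** (2010), Art. 33.

[9] A. Galperin, *On convergence domains of Newton's and modified Newton methods*, Numer. Funct. Anal. Optim. **26** (2005), 385–405.

[10] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[11] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[12] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.

[13] E. Landau and O. Toeplitz, *Über die größte Schwankung einer analytischen Funktion in einem Kreise*, Arch. Math. Phys. (3) **11** (1907), 302–307.

[14] J. V. Lysenko, *Conditions for the convergence of the Newton–Kantorovich method for nonlinear equations with Hölder linearizations*, Dokl. Akad. Nauk Belarusi **38** (1994), 20–24 (in Russian).

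[15] J. Mujica, *Complex Analysis in Banach Spaces*, North-Holland, Amsterdam, 1986.

[16] B. A. Vertgeim, *On conditions for the applicability of Newton's method*, Dokl. Akad. Nauk SSSR **110** (1956), 719–722 (in Russian).

[17] P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. **9** (1987), 671–684.
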